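# Data Screening without Sequential Pattern Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data screening removes routine traffic from a network log. Tsuruta, Shoudai and Takeuchi proposed to do this by discovering sequential patterns with wildcards and time delays, and showed that choosing the patterns is NP-hard. We show that screening is easier than discovery. From samples of an arbitrary traffic source, a quasi-polynomial time algorithm constructs a randomized screen that removes, up to an additive ε, as much traffic as the best K patterns whose chance rate is at most α. The chance rate is the expected number of occurrences through a packet of a known Poisson background with independent symbols. The screen deletes such a packet with probability at most α. The number and the length of the patterns are part of the input. No factor in α is lost when all delays are equal, and individual delays cost a factor arbitrarily close to 1 per event. In contrast, unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time method that outputs a list of patterns attains any fixed positive power of α.**

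***Index Terms*—data screening, sequential pattern, cover rate, minimum volume set, improper learning.**

## I. Introduction

A darknet monitor receives millions of packets a day, many of them sent by malware that is already known. New attacks are easier to notice after these packets have been removed. Tsuruta, Shoudai and Takeuchi [1] described routine traffic by *event pattern delay sequences (EPD sequences)* such as

$$(061???,\ 00445)\xrightarrow{0.5}(061???,\ 00139)\xrightarrow{0.5}(??????,\ 04444).$$

Here '?' is a wildcard, and each number over an arrow bounds a time gap. Their method discovers sequences that cover much of the log and then deletes the covered packets. They proved that the covering problem is NP-complete, gave a heuristic, and asked for efficient algorithms with a view to online screening.

The purpose of this method is the deletion, and a deletion rule need not be a list of patterns. It should remove much of the traffic, and it should rarely remove an unrelated packet by chance. We measure the second property on a Poisson background with independent symbols. The monitored traffic need not resemble this background. It may contain bursts, dependencies and adversarial noise.

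Our main result (Theorem 4) is a quasi-polynomial time algorithm that competes with every set of $K$ EPD sequences with a common delay. If the set covers a fraction $\sigma$ of the traffic and has at most $\alpha$ expected chance occurrences through a background packet, the algorithm removes a fraction at least $\sigma-\varepsilon$ and deletes a background packet with probability at most $\alpha$. The bound $\alpha$ may be exponentially small. Under a standard complexity assumption, a method that lists patterns cannot even attain $\alpha^{0.01}$ in comparable time (Theorem 1). For ordinary subsequence patterns of sufficient length, we also compete with the exact probability of a chance match (Theorem 5).

Several lines of work are related. Sets of sequential patterns are selected heuristically for summarization [2] and for worm signatures [3]. Hamsa [4] gives guarantees for unordered signatures under a model of token frequencies, and injected noise can mislead signature generators [5]. Subsequence patterns are learnable from labeled uniform examples but hard to learn in general [6].

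In statistical terms, we seek a minimum volume set [7]. The closest algorithmic result that we know for arbitrary distributions is due to Gao et al. [8]. They compete with the best ball in $\mathbb R^d$ in polynomial time, losing a factor $\exp(\tilde O(\sqrt d))$ in volume, and they separate proper from improper algorithms. De, Diakonikolas and Servedio [9] learn DNF formulas with relative error in quasi-polynomial time, provided that the samples are uniform on the satisfying assignments. Neither result applies here. Our source is arbitrary, and even one sequential pattern is a union of exponentially many alignments.

The main new tool is a correlation inequality for timed patterns (Theorem 2). It leads to a dichotomy: a few sample packets either reveal a good pattern, or define a rule that covers the same packets within the same chance bound. Several other ingredients are known. Avoiding NP-hardness by changing the representation goes back to Pitt and Valiant [10]. Our weights follow Tenenbaum's size principle [11]. We select samples as in coreset constructions [12], analyze them by sample compression [13], and use prefix search as in [14] together with approximate counting for automata [15].

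In this paper, we first define the screening problem and prove that discovery is hard. Next we prove the correlation inequality and give an algorithm for general pattern classes. Lastly we apply the algorithm to access logs.

## II. Preliminaries

Let $\Sigma$ be an alphabet of size $q$. An *event* is a string in $\Sigma^Q$, and an *event pattern* is a string in $(\Sigma\cup\{?\})^Q$. An event *matches* an event pattern if they agree at all constant symbols of the pattern. We give fields a fixed width, so the symbol '$*$' of [1] becomes a string of '?'. An *incident* is an event with a real time stamp, and a *log* is a list of incidents in time order. Fix a maximum length $R$ and a maximum delay $T$.

*Definition 1 (EPD sequences [1]):* An *EPD sequence* is a tuple $\pi=(p_1,\tau_1,\ldots,\tau_{r-1},p_r)$ of event patterns $p_i$ and delays $0<\tau_i\le T$, where $r\le R$. An *occurrence* of $\pi$ is a sublist of $r$ incidents whose events match $p_1,\ldots,p_r$ and whose times satisfy $t_{i+1}-t_i\le\tau_i$. A set $P$ of EPD sequences *covers* an incident if the incident belongs to an occurrence of a member of $P$.

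*Definition 2 (Windows and sources):* The *window* of an incident is the list of incidents within time $(R-1)T$ of it. The incident itself is marked as the *center* and shifted to time 0. A *source* $\mathcal D$ is an arbitrary distribution on windows with at most $L$ incidents.

We identify $P$ with the set of windows whose center it covers, and call $\mathcal D(P)$ its *cover rate*. If the center is drawn uniformly from a log, this is the cover rate of [1].

*Definition 3 (Background):* The *background* $\mu$ consists of a center at time 0 and a Poisson process of incidents of rate $\lambda$. All symbols of all events are independent. Each of the $Q$ positions has a known symbol distribution with rational probabilities in $(0,c_0]$, where $c_0<1$ is a fixed constant. Let $\mathrm{pr}(p)$ be the probability that a background event matches $p$. The *chance rates* of $\pi$ and $P$ are

$$E(\pi)=r\prod_{i=1}^r\mathrm{pr}(p_i)\prod_{i=1}^{r-1}\lambda\tau_i,\qquad E(P)=\sum_{\pi\in P}E(\pi).$$

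We use the Mecke formula [16, Chapter 4]. It states that the expected sum of a nonnegative function over $r$-tuples of distinct Poisson points equals the integral, against the $r$-fold intensity, of its expectation when those points are added to the process. Thus $E(\pi)$ is the expected number of occurrences through the center. Moreover,

$$\mathrm{pr}(p_1)\prod_{i=2}^r\left(1-e^{-\lambda\tau_{i-1}\mathrm{pr}(p_i)}\right)\le\mu(\pi)\le E(\pi).\tag{1}$$

For the lower bound, start at the center and repeatedly take the first incident that matches the next event pattern.

*Definition 4 (Screens):* A *screen* is a function $\varphi$ from windows to $[0,1]$. It deletes the center of $x$ with probability $\varphi(x)$. Its expectations $\mathcal D(\varphi)$ and $\mu(\varphi)$ are its *cover rate* and its *false deletion rate*.

We consider the following problem.

**COMPETITIVE SCREENING (CS)**

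INSTANCE: Independent samples from a source $\mathcal D$, the parameters above, an integer $K$, and rationals $\alpha,\varepsilon>0$.

TASK: Find a screen $\varphi$ with $\mu(\varphi)\le\alpha$ and $\mathcal D(\varphi)\ge\mathrm{OPT}-\varepsilon$. Here OPT is the largest cover rate of a set $P$ of at most $K$ EPD sequences with all delays equal to $T$ and $E(P)\le\alpha$.

Throughout, $n\ge2$ bounds $K,R,Q,q,L,\lambda T,1/\varepsilon$ and the bit lengths of the parameters. Our algorithms use time stamps only by comparing a difference of two of them with a rational number, at unit cost. *Quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

First we show that discovering patterns and deleting what they cover cannot solve CS, even approximately.

**Theorem 1:** Fix $0<c\le1$. Suppose that a randomized quasi-polynomial time algorithm outputs on every instance of CS, with probability at least $2/3$, a list $P'$ of EPD sequences with $\mu(P')\le\alpha^c$ and $\mathcal D(P')\ge\mathrm{OPT}-\varepsilon$. Then NP has randomized quasi-polynomial time algorithms. This holds for $K=Q=1$, even if $P'$ may have any number of members and any delays in $(0,T]$.

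*Proof:* Given a graph on $\{1,\ldots,N\}$ and $k\le N$, it is NP-hard to distinguish independence number at least $k$ from independence number less than $ck/8$ [17]. We may assume that $N$ is large, that the graph has an edge, and that $ck\ge8$.

We start from Maier's construction [18]. For each edge $\{i,j\}$ with $i<j$, write $1\cdots N$ without $i$, followed by $1\cdots N$ without $j$. Add the string $1\cdots N$, padded with a dummy symbol to length $2N-2$. There are at most $N^2$ strings. Their common subsequences are exactly the independent sets, written in increasing order.

Let $b=N^4$ and $L=b(2N-2)$. Concatenate $b$ independent uniform choices of these strings, with a separate copy of the alphabet for each block. Place the symbols at times $1,\ldots,L$ and choose a uniform center. This defines $\mathcal D$. Let $R=T=\lambda=L$, let the background be uniform on $q=L^4$ symbols, and put $\alpha=q^{-bk/2}$ and $\varepsilon=1/(4N)$.

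Run the algorithm, and discard from $P'$ all sequences with fewer than $cbk/4$ constants.

First, suppose that there is an independent set of size $k$. Repeating it in each block gives a sequence $\pi$ of length $r=bk$ that always occurs. It has $E(\pi)=rL^{-2r-2}\le\alpha$, so $\mathrm{OPT}\ge1/(2N)$. Now consider a listed sequence with $s$ constants that can occur in the source. Its delays are at least 1, so (1) bounds its background probability below by $q^{-s}(1-e^{-L})^L\ge q^{-s-1}$. If the algorithm succeeds, then $s\ge cbk/2-1\ge cbk/4$. Hence discarding loses nothing, and the remaining cover rate is at least $1/(4N)$.

Conversely, suppose that the independence number is less than $ck/8$. A remaining sequence that can occur has at most $2N$ constants in each block. It therefore has at least $ck/8$ constants in at least $cbk/(16N)\ge b/(2N)$ blocks. Each such block fails to contain these constants as a subsequence with probability at least $N^{-2}$, independently of the others. So the sequence occurs with probability at most $e^{-N/2}$. The list has quasi-polynomial size, so its remaining cover rate is less than $1/(8N)$.

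Estimating the cover rate by sampling distinguishes the two cases. ■

## III. Separation of Event Pattern Delay Sequences

### A. Anchored patterns

*Definition 5 (Separated classes):* A *weighted class* is a finite indexed family $\mathcal H$ of sets of windows with positive weights $w(h)\ge\mu(h)$. Put

$$\kappa(h,h')=\frac{\mu(h\cap h')}{\sqrt{w(h)w(h')}}.$$

For an integer $\beta\ge2$, the class is *$\beta$-separated* if $\sum_{h'\in\mathcal H}\kappa(h,h')^\beta\le2^\beta$ for every $h\in\mathcal H$.

Let $1/n\le\eta\le1$ be rational. Let $\mathcal T\subset(0,T]$ contain $T$ and consist of $n^{O(1)}$ rationals of $n^{O(1)}$ bits, any two of which differ by a factor of at least $1+\eta$. We call $\mathcal T=\{T\}$, with $\eta=1$, the *common-delay case*.

A *letter* is a pair $a=(\tau,p)$ of a delay in $\mathcal T$ and an event pattern. It has $Q+1$ *entries*, namely the delay and the $Q$ symbols. Put $\nu(a)=\lambda\tau\,\mathrm{pr}(p)$, and $\nu(u)=\prod_i\nu(u_i)$ for a word $u$ of letters. We write $A(u)$ for the condition that some sublist of the incidents after the center matches $u$. This means that its $i$-th event matches the pattern of $u_i$ and that $t_i-t_{i-1}$ is at most the delay of $u_i$, where $t_0=0$.

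*Definition 6 (Anchored patterns):* An *anchored pattern* $h=(u',p,u)$ consists of an event pattern $p$ and two words of length less than $R$. It contains a window if the center matches $p$, $A(u)$ holds, and $A(u')$ holds with time reversed. Its weight is

$$w(h)=\tilde\nu(u')\,\mathrm{pr}(p)\,\tilde\nu(u).$$

Here $\tilde\nu(u)=\nu(u)$ in the common-delay case, and $\tilde\nu(u)=(1+\eta)^{|u|}\nu(u)$ otherwise.

**Theorem 2:** The anchored patterns form a $\beta$-separated weighted class, where $\beta=O(\log^2n)$ in the common-delay case and $\beta=O(\eta^{-2}\log^3n)$ in general.

The proof combines two bounds. The first gains a factor when occurrences tend to form clusters. The second decays with the distance between two words, but loses a factor of the same kind. In the common-delay case, a weighted geometric mean cancels these factors.

### B. One word

**Lemma 1:** For every word $u$, $\Pr[A(u)]\le\nu(u)$. In the common-delay case,

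$$\Pr[A(u)]\le\nu(u)J(u)^{-1/2},\qquad J(u)=\prod_i\left(1+\tfrac23\nu(u_i)\right).$$

*Proof:* The expected number of occurrences is $\nu(u)$, which gives the first bound.

For the second, let $r=|u|$ and choose an occurrence that minimizes $t_1+\cdots+t_r$. Put $X_i=(t_i-t_{i-1})/T$. Let $Z_i=\min(X_i,1-X_{i+1})$ for $i<r$, and $Z_r=X_r$. The interval $(t_i-TZ_i,t_i)$ contains no incident matching the pattern of $u_i$, since such an incident could replace the $i$-th one. These intervals are disjoint. The Mecke formula gives

$$\Pr[A(u)]\le\nu(u)\;\mathbb E\exp\Big(-\sum_i\nu(u_i)Z_i\Big),$$

where the $X_i$ are now independent and uniform on $[0,1]$.

The right side only increases if we replace $Z_r$ by $\min(X_r,1-X_{r+1})$ for one more uniform variable. Then each $Z_i$ has density $2(1-x)$, and those whose indices have the same parity are independent. For $s>0$,

$$\mathbb E\,e^{-sZ_i}=\frac{2(s-1+e^{-s})}{s^2}\le\frac1{1+s/3}.$$

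Indeed, the inequality says that $e^s(s^2-4s+6)-2s-6\ge0$. This function and its derivative vanish at 0, and its second derivative is $s^2e^s$. Applying the Cauchy–Schwarz inequality to the products over odd and even indices completes the proof. ■

### C. Two words

Let $d(u,v)$ be the least number of the following operations that turn $u$ into $v$ through words of length at most $2R$:

1. Delete a letter.
2. Insert a copy of a letter of $u$, or the blank letter $(T,?\cdots?)$.
3. Change one entry of a letter.

For $|u|<R$, at most $M^d$ words $v$ have $d(u,v)=d$, where $M=2R(R+1+Qq+|\mathcal T|)$. Define

$$\rho=\max\{\sqrt{c_0},(1+\eta)^{-1/2}\},\qquad\gamma=1-\rho,\qquad C=16/\gamma^2,$$

$$\Lambda=\left\lceil\gamma^{-1}\ln\left(8\sqrt{1+\lambda T}/\gamma\right)\right\rceil,\qquad z=2^{1/(\Lambda+2)}.$$

Since $\Lambda\ge2/\gamma$, we have $z\le1+\gamma/2$ and hence $z\rho\le1-\gamma/2$. Also $z^2\le2$. Put $g(a)=1+C\nu(a)$ and $G(u)=\prod_ig(u_i)$.

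**Lemma 2:** For words $u,v$ of length less than $R$,

$$\Pr[A(u)\cap A(v)]\le\sqrt{\nu(u)\nu(v)}\;G(u)G(v)\,z^{-d(u,v)}.$$

*Proof:* For letters $a,b$, let $a\wedge b$ have the smaller delay and the constants of both. If the constants conflict, it matches nothing and $\nu(a\wedge b)=0$. If $a$ and $b$ differ in $j$ entries, comparing the entries one by one gives

$$\nu(a\wedge b)\le\rho^{\,j}\sqrt{\nu(a)\nu(b)}.\tag{2}$$

If $a$ has $s$ constants, then

$$z^{s+2}\sqrt{\nu(a)}/g(a)\le\gamma/4.\tag{3}$$

For $s\le\Lambda$, this follows from $\sqrt{\nu(a)}/g(a)\le1/(2\sqrt C)=\gamma/8$. For $s>\Lambda$, it follows from $\sqrt{\nu(a)}\le\sqrt{\lambda T}\rho^s\le(\gamma/8)\rho^{s-\Lambda}$ and $z\rho\le1$.

*Merging the occurrences.* A *path* $\omega$ consumes $u$ and $v$ from left to right and writes a word $[\omega]$. A step U consumes and writes the next letter of $u$. A step V does the same for $v$. A step B consumes both next letters $a,b$ and writes $a\wedge b$. The *state* is the pair of numbers of letters consumed.

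Suppose that $A(u)$ and $A(v)$ hold, and list the union of two occurrences in time order. The gap before an incident in the union is at most the gap before it in each occurrence that contains it. So $A([\omega])$ holds for some path $\omega$.

Call a state *equal* if both next letters exist and are the same. Call a path *canonical* if it never continues from an equal state with $\mathrm U^k\mathrm B$ or $\mathrm V^k\mathrm B$, where $k\ge1$. Among the paths for which $A([\omega])$ holds, choose one that minimizes the sum of the positions of its B steps.

This path is canonical. Indeed, at an equal state with letter $a$, the steps $\mathrm U^k\mathrm B$ write $a_1,\ldots,a_k,a_{k+1}\wedge a$, where $a_1=a,a_2,\ldots$ are the next letters of $u$. The steps $\mathrm B\mathrm U^k$ reach the same state and write $a_1,\ldots,a_k,a_{k+1}$, which the same incidents match. The case of V is symmetric. Therefore

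$$\Pr[A(u)\cap A(v)]\le\sum_{\omega\text{ canonical}}\nu([\omega]).\tag{4}$$

*Costs and values.* Divide a canonical path into *moves*. From an equal state, a move is B, $\mathrm U^k\mathrm V$ or $\mathrm V^k\mathrm U$, with $k\ge1$. We call the last two *compound*. From any other state, a move is one step.

The *cost* of a B step is the number of entries in which its two letters differ. The first and last steps of a compound move cost 1 each. They consume two copies of one letter, and this letter occurs in $u$. Any other U or V step costs $s+2$, where $s$ is the number of constants in its letter.

The total cost is at least $d(u,v)$. To see this, carry out a B step by changing entries and a U step by a deletion. Carry out a V step by inserting a copy, or by inserting a blank letter and changing at most $s+1$ entries.

Give a U or V step on $a$, and a B step on $a,b$, the respective *values*

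$$z^{\mathrm{cost}}\frac{\sqrt{\nu(a)}}{g(a)},\qquad z^{\mathrm{cost}}\frac{\nu(a\wedge b)}{\sqrt{\nu(a)\nu(b)}\,g(a)g(b)}.$$

The value of a move or a path is the product over its steps. Then

$$\nu([\omega])\le\sqrt{\nu(u)\nu(v)}\;G(u)G(v)\,z^{-d(u,v)}\,\mathrm{value}(\omega).\tag{5}$$

*Summing the values.* At a state that is not equal, (2) and (3) bound the total value of the available moves by $(1-\gamma/2)+2(\gamma/4)=1$. At an equal state with letter $a$, the total is at most

$$\frac1{g(a)^2}\Big(1+2z^2\nu(a)\sum_{k\ge0}(\gamma/4)^k\Big)\le\frac{1+6\nu(a)}{g(a)^2}\le1.$$

By backward induction on the state, the canonical paths have total value at most 1. The lemma follows from (4) and (5). ■

*Proof of Theorem 2:* Lemma 1 gives $w(h)\ge\mu(h)$. We claim that, for a suitable $0<\delta\le1$,

$$\Pr[A(u)\cap A(v)]\le\sqrt{\tilde\nu(u)\tilde\nu(v)}\;z^{-\delta d(u,v)}.\tag{6}$$

In the common-delay case, Lemma 1 and the Cauchy–Schwarz inequality bound the left side by $\sqrt{\nu(u)\nu(v)}\,(J(u)J(v))^{-1/4}$. Multiply the $(1-\delta)$-th power of this bound by the $\delta$-th power of the bound of Lemma 2. Bernoulli's inequality gives $G\le J^{3C/2}$. For $\delta=1/(1+6C)$ the powers of $J$ cancel, and we obtain (6).

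In the general case, combine the bound $\sqrt{\nu(u)\nu(v)}$ with Lemma 2 in the same way, using $\delta=\ln(1+\eta)/(2\ln(2+C\lambda T))$. Then $G(u)^\delta\le(1+\eta)^{|u|/2}$, and (6) follows again.

Take an integer $\beta\ge3$ with $z^{\delta\beta}\ge2M$. For each $u$,

$$\sum_vz^{-\delta\beta d(u,v)}\le\sum_{d\ge0}M^d(2M)^{-d}=2.$$

If two center patterns $p,p'$ differ in $j$ positions, both match with probability at most $\rho^j\sqrt{\mathrm{pr}(p)\mathrm{pr}(p')}$. Since $\rho\le z^{-\delta}$, the corresponding sum over $p'$ is also at most 2. The past, the center and the future are independent under $\mu$. Hence $\sum_{h'}\kappa(h,h')^\beta\le8\le2^\beta$.

It suffices to take $\beta=O((\Lambda+2)\delta^{-1}\log M)$. Since $\gamma=\Omega(\eta)$, this gives the stated bounds. ■

## IV. An Algorithm for Separated Classes

### A. Counting consistent patterns

*Definition 7 (Regular classes):* A weighted class is *regular* if its members are coded by strings of a common length $n^{O(1)}$, over an alphabet of size $n^{O(1)}$, so that the following conditions hold.

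(a) The weight is a product of known positive rational factors of $n^{O(1)}$ bits, one for each position of the code. Each factor depends only on the position and its symbol.

(b) A nondeterministic finite automaton (NFA) accepting the codes can be built in time $n^{O(1)}$. The same holds for the codes of the members that contain a given window of size at most $L$.

In this section, $\mathcal H$ is any regular $\beta$-separated class, where $\beta\le n^{O(1)}$ is known. No other property of the windows or of $\mu$ is used. For a set $Y$ of windows, put

$$W(Y)=\sum_{h\in\mathcal H:\ Y\subseteq h}w(h)^{-\beta}.$$

Let $W(Y;s)$ be the same sum restricted to codes with prefix $s$. Choose an integer $m_0$ with $2\le m_0\le n^{O(1)}$ such that $W(\emptyset)w(h)^\beta\le2^{m_0}$ for all $h$. Put $\ell=\lceil4\beta\ln m_0\rceil$.

Arenas et al. [15] proved the following result. Given an NFA and a length in unary, a randomized polynomial time algorithm estimates the number of accepted words of that length within any fixed relative error, with probability at least $3/4$.

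**Lemma 3:** With probability at least $0.99$, one random choice yields a deterministic procedure $\hat W$ such that

$$W(Y;s)\le\hat W(Y;s)\le2W(Y;s)$$

simultaneously for all $s$ and all sets $Y$ of at most $\ell+1$ windows of size at most $L$. The procedure runs in time $n^{O(\ell)}$.

*Proof:* Intersect the automata for the windows in $Y$ with those for the codes and for the prefix. After clearing denominators, $w(h)^{-\beta}$ is a fixed constant times a product of positive integers of $n^{O(1)}$ bits, one for each position. After each code symbol, let the automaton read a binary number of fixed width and check that it is less than the corresponding integer. The number of accepted words is then a known multiple of $W(Y;s)$.

These inputs to the counting algorithm have at most $S=n^{O(\ell)}$ bits. Use relative error $1/3$, take the median of $O(S)$ runs, and multiply by $3/2$. The failure probability for one input can thus be made less than $0.01\cdot2^{-S-1}$. Use the same random bits for all inputs and apply the union bound. ■

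### B. A pattern or a filter

The next lemma shows that a background window is rarely consistent with a substantial part of a large weight $W(Y)$.

**Lemma 4:** If $W(Y)>0$ and $\theta>0$, then

$$\mu\{x:W(Y\cup\{x\})\ge\theta W(Y)\}\le2\theta^{-2}W(Y)^{-1/\beta}.$$

*Proof:* For $h\supseteq Y$, put $f_h=w(h)^{-\beta}/W(Y)$. These numbers sum to 1. Let $\Phi(x)=\sum_hf_h\mathbf 1_h(x)=W(Y\cup\{x\})/W(Y)$. Since $w(h)=(f_hW(Y))^{-1/\beta}$,

$$\mu(\Phi^2)=W(Y)^{-1/\beta}\sum_{h,h'}(f_hf_{h'})^{1-1/(2\beta)}\kappa(h,h').$$

By Hölder's inequality, the sum is at most

$$\Big(\sum_{h,h'}f_hf_{h'}\Big)^{1-1/\beta}\Big(\sum_{h,h'}\sqrt{f_hf_{h'}}\;\kappa(h,h')^\beta\Big)^{1/\beta}.$$

The first factor is 1. The second is at most 2, by $\sqrt{f_hf_{h'}}\le(f_h+f_{h'})/2$, the symmetry of $\kappa$, and separation. Markov's inequality for $\Phi^2$ completes the proof. ■

**Lemma 5:** Let $h\in\mathcal H$ and let $X$ be a finite set of windows. There is $Y\subseteq X\cap h$ with $|Y|\le\ell$ such that, for $m=\log_2(W(Y)w(h)^\beta)$, one of the following holds:

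(a) $m\le18\beta$.

(b) $m>18\beta$, and $W(Y\cup\{x\})\ge2^{-m/(4\beta)}W(Y)$ for all $x\in X\cap h$.

*Proof:* Start with $Y=\emptyset$, so that $m\le m_0$. While neither statement holds, add a window $x\in X\cap h$ that violates the inequality in (b). We always have $Y\subseteq h$, so $m\ge0$. Each addition multiplies $m$ by at most $1-1/(4\beta)$. After $\ell$ additions we would have $m\le1$, and then (a) holds. ■

In case (a), $h$ carries enough of $W(Y)$ to be found by a search. In case (b), Lemma 4 supplies a replacement for $h$. The following procedure prepares for both cases. It returns a list of sets of windows, called *filters*, each with a price. We write $\hat W(Y)$ for the estimate with empty prefix.

**Procedure FIND_FILTERS**

Input: A sample $X$ of windows.

For each $Y\subseteq X$ with $|Y|\le\ell$ and $\hat W(Y)>0$, do the following.

1) Grow code prefixes one symbol at a time, keeping $s$ only if $\hat W(Y;s)\ge2^{-18\beta-1}\hat W(Y)$. List each member $h$ whose complete code is reached, with price $w(h)$.
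2) For $j=0,\ldots,m_0$, list the filter
$$F(Y,j)=\{x:\ x\text{ has size at most }L,\ \ \hat W(Y\cup\{x\})\ge2^{-j-1}\hat W(Y)\}.$$
Its price is the least number $2^i$, $i\in\mathbb Z$, that is at least $4^{j+3}\hat W(Y)^{-1/\beta}$.

**Lemma 6:** Suppose that $\hat W$ satisfies Lemma 3 and that $X$ consists of $n^{O(1)}$ windows of size at most $L$. Then FIND_FILTERS runs in time $n^{O(\ell)}$, and every listed filter satisfies $\mu(F)\le\mathrm{price}(F)$. For every $h\in\mathcal H$, the list contains either $h$ or a filter $F(Y,j)\supseteq X\cap h$ of price at most $w(h)$.

*Proof:* A kept prefix has $W(Y;s)\ge2^{-18\beta-2}W(Y)$. So at most $2^{18\beta+2}$ prefixes of each length are kept, and the time bound follows.

If $x\in F(Y,j)$, then $W(Y\cup\{x\})\ge2^{-j-2}W(Y)$. By Lemma 4,

$$\mu(F(Y,j))\le2\cdot4^{j+2}W(Y)^{-1/\beta}\le4^{j+3}\hat W(Y)^{-1/\beta}.$$

For a listed member of $\mathcal H$, the price bound holds by Definition 5.

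Now take $Y$ and $m$ from Lemma 5. In case (a), every prefix $s$ of the code of $h$ has $\hat W(Y;s)\ge w(h)^{-\beta}\ge2^{-18\beta-1}\hat W(Y)$, so $h$ is listed. In case (b), put $j=\lceil m/(4\beta)\rceil$. Then $X\cap h\subseteq F(Y,j)$. Since $W(Y)^{-1/\beta}=2^{-m/\beta}w(h)$, the price is at most

$$2\cdot4^{j+3}\,2^{-m/\beta}w(h)\le2^{9-m/(2\beta)}w(h)\le w(h).\qquad■$$

### C. Combining the filters

Choosing the best $K$ filters is still a covering problem. Since a screen may be randomized, we can use a fractional solution without rounding it.

**Algorithm BUILD_SCREEN**

Input: Samples from $\mathcal D$, and $K,\alpha,\varepsilon$.

Output: A screen.

1) Choose $\hat W$. Draw a sample $X$ of size $N_1$ and compute $\mathcal F:=$ FIND_FILTERS$(X)$.
2) Call a vector $y\in\mathbb R_{\ge0}^{\mathcal F}$ *feasible* if $\sum_Fy_F\le K$ and $\sum_Fy_F\,\mathrm{price}(F)\le\alpha$. Put
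$$\varphi_y(x)=\min\Big\{1,\sum_Fy_F\mathbf 1_F(x)\Big\}.$$
3) Draw $N_2$ new samples. By linear programming, find a feasible $y$ that maximizes the average of $\varphi_y$ on them. Output $\varphi_y$.

**Theorem 3:** Let $\mathcal H$ be regular and $\beta$-separated, with $\beta\le n^{O(1)}$. For suitable $N_1,N_2=n^{O(1)}$, with probability at least $9/10$, BUILD_SCREEN outputs a screen $\varphi$ such that $\mu(\varphi)\le\alpha$ and

$$\mathcal D(\varphi)\ge\mathcal D(h_1\cup\cdots\cup h_k)-\varepsilon$$

for all $k\le K$ and $h_1,\ldots,h_k\in\mathcal H$ with $\sum_iw(h_i)\le\alpha$. The screen is constructed and evaluated in time $n^{O(\beta\log n)}$.

*Proof:* Condition on a correct $\hat W$. (Otherwise we stop the algorithm when it exceeds the time bound.) Lemma 6 gives $\mu(\varphi_y)\le\alpha$ for every feasible $y$. The linear program has size $n^{O(\ell)}$, which gives the time bound.

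Fix an optimal choice of $h_1,\ldots,h_k$. Fix also $i$, $j$, and at most $\ell$ sample indices, and let $Y$ consist of the samples with those indices. The filter $F(Y,j)$ is independent of the other samples. If $\mathcal D(h_i\setminus F(Y,j))>\varepsilon/(2K)$, they all miss this difference with probability at most $e^{-\varepsilon(N_1-\ell)/(2K)}$. Choose $N_1=n^{O(1)}$ so that

$$K(m_0+1)(N_1+1)^\ell\,e^{-\varepsilon(N_1-\ell)/(2K)}\le0.01.$$

By Lemma 6 and the union bound, with probability at least $0.99$ each $h_i$ has a listed filter $F_i$ with $\mathrm{price}(F_i)\le w(h_i)$ and $\mathcal D(h_i\setminus F_i)\le\varepsilon/(2K)$. The vector $y^*_F=|\{i:F_i=F\}|$ is then feasible, and $\mathcal D(\varphi_{y^*})\ge\mathcal D(\bigcup_ih_i)-\varepsilon/2$.

For the second sample we use three standard facts [19, Chapter 26]:

- Linear functions of $\ell_1$-norm at most $K$ on $\{0,1\}^{\mathcal F}$ have Rademacher complexity at most $K\sqrt{2\ln(2|\mathcal F|)/N_2}$.
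- Composition with a 1-Lipschitz function, here $\min\{1,\cdot\}$, does not increase this complexity.
- The expected shortfall of an empirical optimizer from the true optimum is at most twice this complexity.

Since $\ln|\mathcal F|=n^{O(1)}$, a sample of size $N_2=n^{O(1)}$ makes the expected shortfall at most $\varepsilon/200$. By Markov's inequality, it exceeds $\varepsilon/2$ with probability at most $0.01$. The total failure probability is at most $0.03$. ■

## V. Application to a Screening Method for Access Logs

### A. Sequences with time delays

We now prove the main result.

**Theorem 4:** Let the source be arbitrary and the background be as in Definition 3.

(a) CS can be solved with probability at least $9/10$, from $n^{O(1)}$ samples, in time $n^{O(\log^3n)}$.

(b) Let $1/n\le\eta\le1$ be a rational parameter. In time $n^{O(\eta^{-2}\log^4n)}$, the same guarantee can be attained against all sets $P$ of at most $K$ EPD sequences with arbitrary delays in $[2^{-n}T,T]$ and $(1+\eta)^{2R}E(P)\le\alpha$.

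In both cases the screen can be evaluated within the same time bound.

*Proof:* We first check that anchored patterns form a regular class. Code the center pattern and then the two words, each padded to length $R-1$. Write the delay of each letter before its symbols. The weight is a product of symbol probabilities and of factors $\lambda\tau$ or $(1+\eta)\lambda\tau$, as required. The automaton for a window remembers its position in the code and one incident. On reading a delay, it guesses the next incident in the appropriate direction within that delay, and then checks the $Q$ symbols against it. It returns to the center before reading the second word.

An EPD sequence $\pi$ of length $r$ with delays in $\mathcal T$ is the union of $r$ anchored patterns, one for each position that the center can take. In the common-delay case, each has weight $E(\pi)/r$. Part (a) follows from Theorems 2 and 3, with $KR$ in place of $K$.

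For (b), take $\mathcal T=\{T(1+\eta)^{-j}:0\le j\le\lceil n/\eta\rceil\}$ and round each delay of $P$ up to $\mathcal T$. This does not decrease the cover rate. Each delay contributes a factor of at most $1+\eta$ from rounding and another from Definition 6. So the total weight is at most $(1+\eta)^{2R}E(P)$, and Theorems 2 and 3 apply again. ■

Once built, the screen works online, since the window of a packet is complete $(R-1)T$ time units after its arrival. Its cost depends on the size of a window and not on the length of the log.

In the covering problem R-EPC of [1], all delays may be raised to $T$, and the size threshold serves to force some number $s$ of constants into each event pattern. With fixed-width fields, every admissible set then has $E(P)\le KR(\lambda T)^{R-1}c_0^{sR}$. Taking this value as $\alpha$, part (a) attains the optimal cover rate of that problem up to $\varepsilon$.

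The chance rate can exceed the actual probability $\mu(P)$. The gap is small when $\lambda T\,\mathrm{pr}(p)\le1/R$ for every event pattern in $P$. In that case, (1) and $1-e^{-x}\ge xe^{-x/2}$ give $E(P)\le2KR\,\mu(P)$.

### B. Sequences without time delays

Suppose now that each record is a word in $\Sigma^L$ and that $\mu$ is uniform. For $u\in\Sigma^R$, where $R\le L$, let $h_u$ be the set of records containing $u$ as a subsequence. Greedy matching shows that $\mu(h_u)$ equals $\chi=\Pr[\mathrm{Bin}(L,1/q)\ge R]$ for every $u$.

**Theorem 5:** Fix $\xi>0$ and suppose that $R\ge(1+\xi)L/q$. From $n^{O(1)}$ samples of any distribution $\mathcal D$ on $\Sigma^L$, one can construct in time $n^{O(\log^3n)}$, with probability at least $9/10$, a screen $\varphi$ such that

$$\mu(\varphi)\le K\chi,\qquad\mathcal D(\varphi)\ge\max_{u_1,\ldots,u_K\in\Sigma^R}\mathcal D(h_{u_1}\cup\cdots\cup h_{u_K})-\varepsilon.$$

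In particular, for $K=1$ the false deletion rate is at most that of the best pattern itself.

*Proof:* With all weights equal to $\chi$, the class is regular. By Theorem 3, it suffices to prove $O(\log^2n)$-separation. If $R=L$, the members are disjoint, so assume $R<L$. Put

$$x=\frac RL,\qquad s=\frac{1-x}{1-1/q}<1,\qquad a=\frac{q(1-s)}s=\frac{qx-1}{1-x}\ge\xi.$$

Match $u$ and $v$ greedily and simultaneously in an infinite uniform word, and let $Z$ be the time at which both are complete. Consider the wait until the next advance. For each specified outcome of this advance, the expectation of $s^{\mathrm{wait}}$ restricted to that outcome is $1/(1+a)$ if one symbol is awaited, and $1/(2+a)$ if two different symbols are awaited.

Multiply these values by $\sqrt{1+a}$ for each pattern symbol consumed. If the next symbols agree, both words advance, with value 1. If they differ, exactly one word advances, and the two outcomes have total value

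$$\psi=\frac{2\sqrt{1+a}}{2+a}\le\frac{2\sqrt{1+\xi}}{2+\xi}<1.$$

If one word is complete, the value is $1/\sqrt{1+a}\le\psi$. Every run has at least $d$ single advances, where $d$ is the insertion–deletion distance between $u$ and $v$. Dividing the value of each single advance by $\psi$ and using backward induction gives $\mathbb E\,s^Z\le(1+a)^{-R}\psi^d$. Therefore

$$\mu(h_u\cap h_v)\le s^{-L}(1+a)^{-R}\psi^d=\frac{q^{-R}(1-1/q)^{L-R}}{x^R(1-x)^{L-R}}\,\psi^d\le(L+1)\chi\,\psi^d.$$

The last step uses $\binom LRx^R(1-x)^{L-R}\ge1/(L+1)$.

Thus $\kappa\le1$ always, and $\kappa\le\psi^{d/2}$ when $d$ exceeds some $d_0=O(\log n)$. At most $M_1^d$ words lie at distance $d$ from $u$, where $M_1=(R+1)(q+1)$. Hence

$$\sum_v\kappa(h_u,h_v)^\beta\le(d_0+1)M_1^{d_0}+\sum_{d>d_0}\left(M_1\psi^{\beta/2}\right)^d\le2^\beta$$

for a suitable $\beta=O(\log^2n)$. ■

### C. On the running time

In the *sparse noisy parity problem*, one receives pairs $(x,b)$ with $x$ uniform in $\{0,1\}^N$. One must decide whether $b$ is an independent uniform bit, or the parity of $k$ hidden coordinates of $x$, flipped with probability $1/10$. For $k=\lfloor\log_2N\rfloor$, this problem is conjectured to require superpolynomial time; see [20] for algorithms. The usual encoding of a parity as a DNF formula shows that, under this conjecture, Theorem 4(a) cannot be made polynomial.

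**Proposition 1:** If CS has a randomized polynomial time algorithm whose screens can be evaluated in polynomial time, then so has sparse noisy parity with $k=\lfloor\log_2N\rfloor$.

*Proof:* Take $R=1$, regard each pair as an event, and let the background be uniform. In the parity case, $2^k\le N$ event patterns describe the pairs with the correct parity. Their chance rate is $1/2$ and their cover rate is $9/10$. Solving CS with $K=2^k$, $\alpha=1/2$ and $\varepsilon=1/10$ gives $\mathcal D(\varphi)-\mu(\varphi)\ge3/10$. In the uniform case this difference is 0 for every screen. Fresh samples distinguish the two cases. ■

## VI. Conclusions

We showed that the hardness of discovering sequential patterns does not carry over to screening with them. For any traffic source, a quasi-polynomial time algorithm attains the cover rate of the best $K$ EPD sequences with a common delay, up to $\varepsilon$, and keeps its false deletion rate within their chance rate bound. Methods that list patterns cannot approach this guarantee unless NP has randomized quasi-polynomial time algorithms.

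The result is theoretical, and its running time is not practical. It assumes a known Poisson background with independent symbols, and for timed patterns it compares with $E(P)$ rather than $\mu(P)$. It remains open whether one can compete with $\mu(P)$ in general, and whether polynomial time suffices for long patterns when $K$ and $\varepsilon$ are fixed.
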